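# The asymptotically exact storage cost of general purpose preconditioning for the Conjugate Gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the memory needed by a preconditioner, in any format, which has to work for every symmetric matrix of order $n$ with eigenvalues in $[1,\kappa]$. The preconditioner is a positive definite matrix determined by the stored bits, and its set-up cost is not counted. The Conjugate Gradient method, in exact arithmetic, must halve the error within $T$ iterations for every right hand side. We prove that the least number of bits is
$$(1+o(1))\,\frac{\pi n^2}{2\ln 2\,\ln T}\,\cot\Big(\frac{\pi\ln T}{\ln\kappa}\Big),$$
provided that $T\le\min\{\kappa^{1/2-\delta},n^{1-\delta}\}$ for a fixed $\delta>0$, and that $T$ grows faster than every power of $\ln(n\kappa)$. In this range, the formula gives the exact exponent of $\kappa$ in the iteration count achievable with a given storage. The optimum is attained by a sparse plus low rank approximate inverse. For symmetric indefinite systems and MINRES we prove a corresponding upper bound, which is sharp when $\ln T=o(\ln\kappa)$.

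**Keywords** Preconditioning · Krylov subspace methods · Newton–Krylov methods · Limited memory · Indefinite linear systems · Potential theory

## 1 Introduction

This paper deals with the relation between the storage of a preconditioner and the number of Krylov iterations it can save. The question arises in Newton–Krylov methods for large scale optimization [23]. There the Hessian matrix is available only through matrix–vector products, so a preconditioner consists of whatever has been stored about it.

Fasano and Roma [9] single out general purpose preconditioning as a central problem for these methods. They build an approximate inverse from $h$ Krylov vectors, and show that the preconditioned matrix has at least $h-2$ eigenvalues in $\{-1,+1\}$, even for indefinite systems. Related proposals are PREQN [21] and the Limited Memory Preconditioners of [13]. For incomplete factorizations, the precision of the stored entries has been traded against iterations in [19]. Each of these works studies a particular format. Here we ask what the *best possible* format achieves with a given memory.

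For positive definite systems we answer this question up to a factor $1+o(1)$, in the worst case model and parameter range of Sect. 2. For instance, suppose that $\kappa$ lies between a fixed power of $n$ and $n^2$. With $sn^2/\ln\kappa$ nats of storage (one bit is $\ln2$ nats), the optimal number of Conjugate Gradient (CG) iterations is
$$\kappa^{a+o(1)},\qquad\text{where}\quad a\tan(\pi a)=\frac{\pi}{2s},\quad 0<a<\frac12 .$$
As in [9], the optimal preconditioner works by creating multiple eigenvalues. However, it creates many of them, spread over the whole spectrum, and it need not reduce the condition number. The construction also covers indefinite systems. For these we prove optimality only when the number of iterations is $\kappa^{o(1)}$.

Among the closest results, the lower bounds in [2, 4] apply to all matrix–vector algorithms, but allow no stored information on the matrix. Farrell [8] shows that a rank $h$ update multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $h+1$, and Thompson [25] characterizes the spectra reachable by Hermitian updates of given rank. In computer algebra, Eberly et al. [7] trade stored numbers against products in exact solves. Spectra made of several clusters are studied in [6, 18]. None of these works determines the storage needed for a given rate of convergence.

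Our proofs borrow several classical ideas: the parameter count for multiple eigenvalues [26], maximal volume selection [11], the Poisson kernel of a semisimple group [10], the logarithmic energy of random spectra [1], and partial balayage [15]. The extremal function $\operatorname{Re}(-z)^a$ is that of the $\cos\pi\rho$ theorem, and our use of mean squares over circles follows Carleman's method (see [16]). The weight in the Appendix is a truncated version of the construction of optimal Hardy weights in [5]. The main new ingredient is the sharp energy inequality of Proposition 6.1.

In Sect. 2 we state the model and the results. In Sects. 3 and 4 we construct the preconditioner and bound the number of iterations. Sects. 5 and 6 contain the lower bound. Conclusions and an Appendix close the paper.

We denote by $\Lambda(A)$ the spectrum of $A$, by $\mathcal P$ the set of real $n\times n$ symmetric positive definite matrices, and by $\|\cdot\|$ and $\|\cdot\|_F$ the spectral and Frobenius norms. We set $x^+=\max\{x,0\}$. We often use Ostrowski's theorem [17]: if $N\in\mathcal P$ and $B$ is symmetric, the $i$-th eigenvalue of $NB$ is the $i$-th eigenvalue of $B$ times a number in $[\lambda_{\min}(N),\lambda_{\max}(N)]$.

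Let $E\not\ni0$ be a finite union of disjoint closed discs, or of nondegenerate compact intervals. Its Green function $G$, with pole at infinity, is continuous, vanishes on $E$, and is positive and harmonic elsewhere. Moreover (see [24]),
$$G(z)=G(0)+\int\ln|1-z/s|\,d\omega(s)\tag{1.1}$$
for a probability measure $\omega$ on the boundary of $E$ in $\mathbb C$. Every polynomial $p$ of degree at most $T$ satisfies the Bernstein–Walsh inequality $|p(0)|\le e^{TG(0)}\max_E|p|$.

## 2 The storage of a preconditioner and the main result

Consider the system $Ax=b$, with $A$ symmetric and nonsingular. We say that the approximate inverse $N=M^{-1}\in\mathcal P$ is a *$T$-preconditioner* for $A$ if there is a real polynomial $p$ such that
$$\deg p\le T,\qquad p(0)=1,\qquad |p|\le\tfrac12\ \text{ on }\Lambda(NA).\tag{2.1}$$
If $A\in\mathcal P$, then (2.1) holds if and only if $T$ preconditioned CG iterations, in exact arithmetic, halve the $A$-norm of the error for every $b$. For general $A$, the same is true of MINRES and the $N$-norm of the residual (see [14, Sect. 3.1]).

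A storage format is any rule which turns a string of bits into a matrix of $\mathcal P$. The rule may depend on $n,\kappa,T$, while only the string depends on $A$. Thus a format is described by its range, a finite family $\mathcal N\subset\mathcal P$.

Let $S_+(n,\kappa,T)$ be the least value of $\ln|\mathcal N|$ over the families containing a $T$-preconditioner for every symmetric $A$ with $\Lambda(A)\subset[1,\kappa]$. Define $S_\pm(n,\kappa,T)$ in the same way, for $\Lambda(A)\subset[-\kappa,-1]\cup[1,\kappa]$. Division by $\ln 2$ converts these quantities into bits. Throughout,
$$L=\ln\kappa,\qquad \ell=\ln(n\kappa),\qquad \alpha=\frac{\ln T}{\ln\kappa}.$$

**Assumption 2.1** *The number $\delta>0$ is fixed, $n\to\infty$, $T\le n^{1-\delta}$, $\alpha\le1-\delta$, and $\ln T/\ln\ell\to\infty$.*

Under this assumption $\alpha L\to\infty$, $\ell=T^{o(1)}=n^{o(1)}$ and $\ln(1/\alpha)=o(\alpha L)$. Implied constants may depend on $\delta$.

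**Theorem 2.1** *Let Assumption 2.1 hold.*

(a) *If $\alpha\le\frac12-\delta$, then*
$$S_+=(1+o(1))\,\frac{\pi n^2}{2\ln T}\,\cot(\pi\alpha).$$

(b) *In the indefinite case,*
$$S_\pm\le(1+o(1))\,\frac{\pi n^2}{4\ln T}\,\cot\Big(\frac{\pi\alpha}{2}\Big).$$

(c) *If $\alpha\to0$, then both $S_+$ and $S_\pm$ equal $(1+o(1))\,n^2\ln\kappa/(2\ln^2T)$.*

(d) *The upper bounds are attained by matrices $N=X+UU^\top$, where $X$ has $O(n^2/\ell^3)$ nonzero entries and $U$ has at most $n/\ell^3$ columns.*

The upper bounds and (d) are proved in Sects. 3–4, and the lower bound in Sects. 5–6. Item (c) follows from (a) and (b), since $S_+\le S_\pm$.

**Corollary 2.1** *Let $n\to\infty$ and $n^\delta\le\kappa\le n^2$. Given $S\ge0$, let $T^*$ be the least $T$ such that $S_+(n,\kappa,T)\le S$.*

(i) *If $S=sn^2/\ln\kappa$ with $s>0$ fixed, then $T^*=\kappa^{a+o(1)}$, where $a\in(0,\frac12)$ solves $a\tan(\pi a)=\pi/(2s)$.*

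(ii) *If $S=o(n^2/\ln\kappa)$, then $T^*=\kappa^{1/2+o(1)}$.*

(iii) *If $S$ amounts to $sn^2/2$ bits with $s>0$ fixed, then $\ln T^*=(1+o(1))\sqrt{(\log_2\kappa)/s}$. This item also holds with $S_\pm$ in place of $S_+$.*

*Proof* Both $S_+$ and $S_\pm$ are nonincreasing in $T$. For (i) and (iii), apply Theorem 2.1 with $\ln T$ equal to $1\pm\epsilon$ times the claimed value. For (ii), let $s\to0$ in (i), and recall that $N=I$ gives $T^*=O(\sqrt\kappa)$. □

*Remark 2.1* A preconditioner described by $h$ vectors and an $h\times h$ matrix of $P$-bit numbers falls under (ii) whenever $hP=o(n/\ln\kappa)$. This concerns its use on arbitrary right hand sides. If $N$ were allowed to depend on $b$, it could simply encode the solution. Preconditioners which themselves call the routine for products with $A$ are outside our model.

## 3 Computing a sparse plus low rank preconditioner

In this section we gather the eigenvalues into a few narrow clusters. A low rank term, stored in low precision, creates the clusters. A sparse term, with the least number of parameters suggested by [26], makes them narrow. Set $q=n\kappa$ and $r=\lceil n/\ell^3\rceil$, and let $n$ be large.

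**Proposition 3.1** *For every $w\ge1$ there is a family $\mathcal N\subset\mathcal P$, of the form in Theorem 2.1(d), with*
$$\ln|\mathcal N|\le\tfrac12n(r+1)w+O(nr\ell)\tag{3.1}$$
*and the following property. For every symmetric $A$ with $\Lambda(A)\subset[-\kappa,-1]\cup[1,\kappa]$, there are $N\in\mathcal N$ and real numbers $\gamma_1,\dots,\gamma_m$ such that*
$$m\le\ell^3+2,\qquad \tfrac12\le|\gamma_i|\le\kappa,\qquad|\gamma_i-\gamma_j|\ge q^{-3}\quad(i\ne j),\tag{3.2}$$
*and $\Lambda(NA)$ lies in the union of the discs $E_i=\{z:|z-\gamma_i|\le e^{-w}|\gamma_i|\}$. If $A\in\mathcal P$, all the $\gamma_i$ are positive.*

*Proof* **Step 1: separating the eigenvalues.** Let $V$ be diagonal, with independent entries uniform in $[1,2]$. We use Minami's estimate [12, 20]: for any symmetric $H$ and any interval $J$, the probability that $H+V$ has at least two eigenvalues in $J$ is at most $(\pi n|J|)^2$.

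The eigenvalues of $V^{-1}A$ have moduli in $[\frac12,\kappa]$. Put $g=q^{-3}$. If two of them are less than $g$ apart, both are within $2g$ of some $x\in g\mathbb Z$ with $\frac12\le|x|\le\kappa$. By Ostrowski's theorem, $V-A/x$ then has two eigenvalues in $[-8g,8g]$. The probability that this happens for some $x$ is $O(\kappa n^2g)<1$. We may therefore fix $V$ so that the eigenvalues of $A_1=V^{-1/2}AV^{-1/2}$ are at least $g$ apart.

**Step 2: creating multiple eigenvalues.** Split the positive eigenvalues of $A_1$ into groups of $r$ consecutive ones, the last group being possibly smaller. Do the same with the negative ones. Let $\gamma_i$ be the element of largest modulus in group $i$. Then (3.2) holds.

Distribute the remaining eigenvalues into $r-1$ classes, each containing at most one element of each group. Consider a class, and call $\lambda_i$ its element from group $i$. Define a vector $z$, in the span of the corresponding orthonormal eigenvectors, by the coordinates
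$$z_i^2=\frac{\gamma_i-\lambda_i}{\lambda_i}\prod_{j\ne i}\frac{\lambda_i-\gamma_j}{\lambda_i-\lambda_j}.$$
Every factor is positive, since the intervals with endpoints $\lambda_j,\gamma_j$ are disjoint. On this span, the characteristic polynomial of $(I+zz^\top)A_1$ is
$$\prod_j(x-\lambda_j)\Big(1-\sum_i\frac{z_i^2\lambda_i}{x-\lambda_i}\Big)=\prod_j(x-\gamma_j),$$
because both sides are monic and agree at every $\lambda_i$. Taking determinants gives $1+\|z\|^2=\prod_j\gamma_j/\lambda_j\le(2\kappa)^2$.

The spans belonging to different classes are orthogonal. Let $U_*$ have the columns $V^{-1/2}z$, and set $N_*=V^{-1}+U_*U_*^\top$. Then $\frac12I\preceq N_*\preceq5\kappa^2I$, and $N_*A$ has only the eigenvalues $\gamma_i$, with multiplicities $r_i\le r$.

**Step 3: coarse rounding and sparse correction.** Round the entries of $V^{-1}$ and $U_*$ to multiples of $q^{-20}$. This gives $N_0=D+UU^\top$, with $D$ diagonal and $\|N_0-N_*\|_F\le q^{-15}$. We look for a sparse symmetric $X$ such that $(N_0+X)A$ has the same spectrum as $N_*A$.

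Put $F=N_*^{1/2}$, $\Gamma=FAF$ and $Z=F^{-1}(N_0-N_*+X)F^{-1}$. Then $(N_0+X)A$ is similar to $(I+Z)\Gamma$. Partition matrices according to the eigenspaces of $\Gamma$, and let $\bar\imath$ denote the complement of block $i$. The restriction $\Delta_i$ of $I-\gamma_i\Gamma^{-1}$ to $\bar\imath$ satisfies $\|\Delta_i^{-1}\|\le q^4$. By taking a Schur complement, we see that $I+Z-\gamma_i\Gamma^{-1}$ has nullity $r_i$ as soon as
$$Z_{ii}=Z_{i\bar\imath}(\Delta_i+Z_{\bar\imath\bar\imath})^{-1}Z_{\bar\imath i}.\tag{3.3}$$
Write the equations (3.3), for all $i$, as $\Pi Z=\mathcal R(Z)$, where $\Pi$ extracts the diagonal blocks. If $\|Z\|_F\le q^{-4}/2$, then $\|\mathcal R(Z)\|_F\le2q^4\|Z\|_F^2$.

The map $\mathcal L(X)=\Pi(F^{-1}XF^{-1})$ is onto the space of symmetric block diagonal matrices, since $\mathcal L(FBF)=B$ for each such $B$. This space has dimension
$$d=\sum_i\tfrac12r_i(r_i+1)\le\tfrac12n(r+1).$$
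Among the $n(n+1)/2$ elementary symmetric matrices, choose $d$ whose images under $\mathcal L$ span the largest volume. By Cramer's rule, the image of any other one is a combination of these $d$ images, with coefficients in $[-1,1]$. Hence $\mathcal L$ has a linear right inverse $\mathcal K$, with values supported on the chosen pattern, and
$$\|\mathcal KB\|_F\le n^3\|FBF\|_F\le q^4\|B\|_F .$$
For $\|X\|_F\le q^{-10}$ we have $\|Z\|_F\le4q^{-10}$. Therefore the continuous map
$$X\mapsto\mathcal K\big(\mathcal R(Z)-\mathcal L(N_0-N_*)\big)$$
takes values of norm at most $q^4(32q^{-16}+2q^{-15})\le q^{-10}$. By Brouwer's theorem it has a fixed point $X$. This $X$ is supported on the chosen pattern and satisfies (3.3) for all $i$.

**Step 4: fine rounding.** Round the entries of $X$ to multiples of $e^{-w}/(4n)$, and add the result to $N_0$ to obtain $N$. Since $N_0+X\succeq\frac14I$,
$$(1-e^{-w})(N_0+X)\preceq N\preceq(1+e^{-w})(N_0+X).$$
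Ostrowski's theorem gives the claim on $\Lambda(NA)$. There are $q^{O(nr)}$ choices for $D$, $U$ and the pattern, and at most $9ne^w$ choices for each of the $d$ entries. This proves (3.1). □

## 4 Number of iterations with the new preconditioner

We now determine how narrow the clusters must be. To treat both cases at once, put $\theta=1$ in the definite case, where $\alpha\le\frac12-\delta$, and $\theta=\frac12$ in the indefinite case. Fix $\epsilon\in(0,\frac12)$ and set
$$\beta=(1-\epsilon)\alpha,\qquad\nu=\beta\tan(\pi\theta\beta),\qquad w=\frac{\pi\theta\,\ell^3}{\nu L}.\tag{4.1}$$
Note that $\nu=O(\beta^2)$, and that $w/\ell^2$ is bounded away from zero.

**Proposition 4.1** *Let Assumption 2.1 hold, and let $w$ be given by (4.1). For all large $n$, uniformly in $A$, the matrix $N$ of Proposition 3.1 is a $T$-preconditioner for $A$.*

*Proof* The discs $E_i$ are disjoint. Let $G$ be the Green function of their union. We first bound $G(0)$ from below, working in the coordinates $z=e^{t+\mathrm iy}$ on the strip $0\le y\le\pi$.

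Let $\chi(y)=\cos(\beta(\pi\theta-y))$. Its value $\chi_0=\chi(0)$ is bounded away from zero. Call *active* the side $y=0$ and, if $\theta=\frac12$, also the side $y=\pi$. There are $1/\theta$ active sides, and they contain all the points $\gamma_i$. On an active side, $\chi=\chi_0$ and the inward derivative of $\chi$ is $\nu\chi_0$. On the other side, if any, $\chi'=0$.

Define a cutoff $\zeta$ as follows. It equals $1$ for $-2\le t\le L+2$, and decreases linearly to $0$ within a distance $1/\beta$ on either side. We then modify it in the disjoint half discs of radius $\varrho=q^{-5}$ around the points $\gamma_i$ in the strip. There it vanishes up to distance $2e^{-w}$ from the centre, and grows to $1$ linearly in the logarithm of the distance. Each half disc contributes $\pi/\ln(\varrho e^w/2)=(1+o(1))\pi/w$ to $\iint|\nabla\zeta|^2$.

For $\varphi=\chi\zeta$, integration by parts and $\chi''=-\beta^2\chi$ give
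$$\iint|\nabla\varphi|^2=\iint\chi^2|\nabla\zeta|^2+\beta^2\iint\varphi^2-\nu\chi_0^2\int_{\rm active}\zeta^2\,dt .$$
By (4.1), the first term is at most $(1+o(1))\chi_0^2\nu L/\theta+O(\beta)$. The last one is at most $-\chi_0^2\nu L/\theta$. Since $\nu=O(\beta^2)$ and $\beta L\to\infty$, we obtain
$$\iint|\nabla\varphi|^2\le(1+o(1))\,\beta^2L\int_0^\pi\chi^2dy.\tag{4.2}$$

On the support of $\varphi$, the function $G$ is positive and harmonic, and by symmetry $G_y=0$ on both sides of the strip. Thus $\iint\nabla G\cdot\nabla(\varphi^2/G)=0$, that is,
$$\iint|\nabla\varphi-\varphi\nabla\ln G|^2=\iint|\nabla\varphi|^2.\tag{4.3}$$
On the rectangle $[-2,L+2]\times[\varrho,\pi-\varrho]$, the integrand on the left is at least $\chi^2(\partial_t\ln G)^2$. At $t=L+2$ we have $G\ge1$, by (1.1). At $t=-2$ we have $G\le3G(0)$, by Harnack's inequality in the disc $|z|<0.4$. The Cauchy–Schwarz inequality in $t$, with (4.2) and (4.3), yields $-\ln(3G(0))\le(1+o(1))\beta L$. Hence
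$$G(0)\ge T^{-1+\epsilon/2}.\tag{4.4}$$

Now let $\omega_j=\omega(E_j)$ and $x\in E_i$. For $s\in\partial E_j$ we have
$$|1-x/\gamma_j|\le\big(1+O(q^4e^{-w})\big)\,|1-\gamma_i/s| .$$
For $j\ne i$ this follows from (3.2), and for $j=i$ from $|x-\gamma_i|\le|s-\gamma_i|$. Using (1.1), $G(\gamma_i)=0$ and (4.4), we get
$$\sum_j\omega_j\ln|1-x/\gamma_j|\le-G(0)+O(q^4e^{-w})\le-\tfrac12G(0).$$
Put $K=2(1+m\ln(4\kappa))/G(0)$ and
$$p(x)=\prod_j(1-x/\gamma_j)^{\lceil K\omega_j\rceil}.$$
Since $|1-x/\gamma_j|\le4\kappa$ on the discs, we have $\ln|p|\le-1$ there. The degree of $p$ is at most $K+m\le\ell^{O(1)}T^{1-\epsilon/2}\le T$. □

Substituting (4.1) in (3.1), we find
$$\ln|\mathcal N|\le(1+o(1))\frac{n^2w}{2\ell^3}=(1+o(1))\frac{\pi\theta n^2}{2\beta L}\cot(\pi\theta\beta).$$
Replacing $\beta$ by $\alpha$ changes the last expression by a factor $1+O(\epsilon)$. As $\epsilon$ is arbitrary, the upper bounds in Theorem 2.1 and item (d) follow.

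## 5 How many matrices can share a preconditioner

For a matrix $C$ with positive eigenvalues, let $t(C)\in\mathbb R^n$ list their logarithms in nonincreasing order. Let $\mathcal B$ be a partition of $\{1,\dots,n\}$ into blocks of consecutive indices. For a nonincreasing vector $t$, write
$$\tfrac12\sum_{i<j}(t_i-t_j)=\phi_{\mathcal B}(t)+\sigma_{\mathcal B}(t),$$
where $\phi_{\mathcal B}$ collects the pairs in different blocks and $\sigma_{\mathcal B}$ those in the same block. We also set
$$k(x)=-\ln(1-e^{-|x|})=\sum_{j\ge1}\frac{e^{-j|x|}}j,\qquad W(t)=\sum_{i<j}k(t_i-t_j).$$

### 5.1 A mean value inequality

The next lemma shows that a randomly oriented preconditioner is unlikely to contract the spectrum.

**Lemma 5.1** *Let $N,B\in\mathcal P$, and let $Q$ be a Haar distributed orthogonal matrix. For every partition $\mathcal B$,*
$$\mathbb E\exp\big(-\phi_{\mathcal B}(t(QNQ^\top B))\big)\le\exp\big(-\phi_{\mathcal B}(t(B))\big).$$

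*Proof* We may take $B$ diagonal, with nonincreasing entries. Let $r_1,r_2,\dots$ be the block sizes, and put $s_u=\frac12(\sum_{v>u}r_v-\sum_{v<u}r_v)$. Then $\phi_{\mathcal B}(t)=\sum_us_u\sum_{i\in\text{block }u}t_i$.

For $C\in\mathcal P$, let $D_u(C)$ be the ratio of its leading principal minors of orders $r_1+\dots+r_u$ and $r_1+\dots+r_{u-1}$. A principal minor of order $j$ is at most the product of the $j$ largest eigenvalues, with equality for $j=n$. Since $s_u$ decreases with $u$, summation by parts gives
$$\phi_{\mathcal B}(t(C))\ge\sum_us_u\ln D_u(C).$$
For $C=B^{1/2}QNQ^\top B^{1/2}$, the right hand side equals $\phi_{\mathcal B}(t(B))+\sum_us_u\ln D_u(QNQ^\top)$. It thus suffices to prove
$$\mathbb E\prod_uD_u(QNQ^\top)^{-s_u}=1 .$$

We use induction on the number of blocks, the case of one block being trivial. Replacing $Q$ by $\operatorname{diag}(I,Q')Q$, with $Q'$ independent and Haar distributed, preserves the law of $Q$. It leaves $D_1$ unchanged and rotates the Schur complement of the first block, whose determinant is $\det N/D_1$. For $u\ge2$, the exponents of the reduced problem are $s_u+r_1/2$. Averaging over $Q'$ therefore leaves
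$$\mathbb E\Big[D_1^{-(n-r_1)/2}(\det N/D_1)^{r_1/2}\Big]=(\det N)^{r_1/2}\,\mathbb E\,D_1^{-n/2}.$$
This equals $1$, being the total mass of the matrix angular central Gaussian distribution [3]. □

### 5.2 The volume bound

Let $a\in\mathbb R^n$ have the equally spaced entries $a_i=(n-i)L/n$.

**Proposition 5.1** *Let $L\ge2$, and let $\mathcal E$ be a Borel set of nonincreasing vectors. Suppose that for every symmetric $A$ with $\Lambda(A)\subset[1,\kappa]$, the family $\mathcal N\subset\mathcal P$ contains some $N$ with $t(NA)\in\mathcal E$. Then*
$$\ln|\mathcal N|\ge\inf_{b\in\mathcal E}\max_{\mathcal B}\big[W(b)+\sigma_{\mathcal B}(a)-\sigma_{\mathcal B}(b)\big]-\frac{\pi^2n^2}{6L}-O(n\ell).$$

*Proof* The measure $(\det A)^{-(n+1)/2}dA$ on $\mathcal P$ is invariant under congruence. In the coordinates $A=Q\operatorname{diag}(e^{t_i})Q^\top$, it is a constant multiple of $J(t)\,dt\,dQ$ (see [22, Sect. 3.2]), where
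$$J(t)=\prod_{i<j}2\sinh\frac{t_i-t_j}2=\exp\big(\phi_{\mathcal B}(t)+\sigma_{\mathcal B}(t)-W(t)\big).$$
We normalize the constant to $1$.

Let $\mathcal C=\prod_i[a_i,a_i+n^{-2}]$ and $\mathcal A=\{A\in\mathcal P:t(A)\in\mathcal C\}$. On $\mathcal C$, each of $\phi_{\mathcal B}$ and $\sigma_{\mathcal B}$ differs by at most $1$ from its value at $a$. Moreover, $t_i-t_j\ge(j-i)(L-1/n)/n$ for $i<j$. Since $k$ decreases on $(0,\infty)$ and $\int_0^\infty k=\pi^2/6$, it follows that $W\le\pi^2n^2/(6L)+O(n)$ on $\mathcal C$. Hence
$$\ln\operatorname{vol}(\mathcal A)\ge\phi_{\mathcal B}(a)+\sigma_{\mathcal B}(a)-\frac{\pi^2n^2}{6L}-O(n\ell).\tag{5.1}$$

Fix $N$. The substitution $A\mapsto N^{1/2}AN^{1/2}$ shows that the set of $A\in\mathcal A$ with $t(NA)\in\mathcal E$ has volume
$$\int_{\mathcal E}\Pr\big[\,t\big(Q^\top N^{-1}Q\operatorname{diag}(e^{b_i})\big)\in\mathcal C\,\big]\,J(b)\,db .$$
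By Ostrowski's theorem, the integrand vanishes outside the cube $t(N)+[0,L]^n$. By Lemma 5.1 and Markov's inequality, it is at most
$$\exp\big(1+\phi_{\mathcal B}(a)+\sigma_{\mathcal B}(b)-W(b)\big)$$
for every $\mathcal B$. Divide by $\operatorname{vol}(\mathcal A)$ and use (5.1), choosing the best $\mathcal B$ for each $b$. The result follows, because the sets belonging to the matrices $N\in\mathcal N$ cover $\mathcal A$. □

*Remark 5.1* Take $\mathcal E=\{b:b_1-b_n\le L/2\}$ and a single block. Then $\sigma_{\mathcal B}(a)=(n^2-1)L/12$ and $\sigma_{\mathcal B}(b)\le n^2L/16$. Thus, in the setting of Corollary 2.1, reducing the condition number to $\sqrt\kappa$ costs at least $(\frac1{48}-o(1))n^2\ln\kappa$ nats. In contrast, guaranteeing $\kappa^{1/4}$ iterations costs only $(2\pi+o(1))n^2/\ln\kappa$ nats.

## 6 The energy of a spectrum with fast convergence

It remains to bound the infimum in Proposition 5.1. A spectrum may become favourable to CG through fine clusters, through contraction on larger scales, or through a mixture of the two. The next inequality shows that fine clusters are the cheapest choice. For a measure $\mu$ on $\mathbb R$, put $I(\mu)=\iint k(t-s)\,d\mu(t)\,d\mu(s)$.

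**Proposition 6.1** *Let $0<\alpha<\frac12$. Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals, with Green function $G$. Let $\mu$ be a positive measure with bounded density, supported on $\ln E$. Let $\Omega$ be a finite union of compact intervals such that*
$$Y(t)=\int(t-s)^+\,\big(1_\Omega(s)\,ds-d\mu(s)\big)$$
*is nonnegative and vanishes outside $\Omega$. Then, with $\tau=\frac12+\big(\ln\frac5{\alpha G(0)}\big)^+$,*
$$I(\mu)+\int(Y'^2+2Y)\,dt\ \ge\ |\Omega|\Big(\frac{\pi^2}3+\frac{\pi\cot\pi\alpha}\alpha\Big)-\frac3{\alpha^3}\big(\tau-\alpha|\Omega|\big)^+ .$$

*Proof* The proof is given in the Appendix. □

*Proof of the lower bound in Theorem 2.1(a).* Let $\mathcal E$ be the set of nonincreasing vectors $b$ such that some polynomial $p$ satisfies (2.1) on the points $e^{b_i}$. It is semialgebraic in these points, hence Borel. Fix $b\in\mathcal E$ with $W(b)<\infty$. All estimates below are uniform in $b$.

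**Step 1: the set $E$.** The compact set $\{x>0:|p(x)|\le\frac23\}$ has at most $T$ components, and it contains every $e^{b_i}$ in its interior. Let $E$ be the union of the components containing at least $K=\lceil\ln n\rceil$ of these points. Call $i$ *retained* if $e^{b_i}\in E$. At most $KT=o(n)$ indices are not retained. The Bernstein–Walsh inequality gives $G(0)\ge\ln(3/2)/T$, so that
$$\tau\le(1+o(1))\,\alpha L.\tag{6.1}$$

**Step 2: the measure $\mu$.** For a retained $i$, let $C_i$ be the component of $\ln E$ containing $b_i$. Choose an interval $J_i\subset C_i$, containing $b_i$, of length $n^{-4}\min\{1,|C_i|\}$. Let $\mu$ be the sum of the uniform measures of mass $L/n$ on the $J_i$. We claim that
$$\frac{n^2}{2L^2}I(\mu)\le(1+o(1))W(b)+O(n\ln n).\tag{6.2}$$

By concavity of $1-e^{-x}$, we have $k(\vartheta x)\le k(x)-\ln\vartheta$ for $0<\vartheta\le1$. Consequently, a random variable $\xi$ with density at most $1/\lambda$ satisfies $\mathbb Ek(\xi)\le k(\lambda/2)+1$. Let $\xi$ be the difference of independent uniform points of $J_i$ and $J_j$, and put $\lambda=\max\{|J_i|,|J_j|\}$ and $d=|b_i-b_j|$. Then $|\xi|\ge d-2\lambda$. There are three cases.

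- If $d\ge n^{-2}$, then $\mathbb Ek(\xi)\le k(d)+3n^{-2}$.
- If $i\ne j$ and $d<n^{-2}$, then $\mathbb Ek(\xi)\le k(d)+4$, as one sees by treating $d\ge4\lambda$ and $d<4\lambda$ separately. Since $k(d)\ge2\ln n$, this is at most $(1+2/\ln n)k(d)$.
- If $i=j$, then $\mathbb Ek(\xi)\le k(|C_i|)+O(\ln n)$. Moreover, $\sum_ik(|C_i|)\le2W(b)/(K-1)$, because $C_i$ contains at least $K-1$ other points.

Summing over all pairs proves (6.2).

**Step 3: the set $\Omega$.** Replace the part of $\mu$ coming from $J_i$ by Lebesgue measure on the concentric closed interval of length $L/n$. Whenever two of the current intervals meet, replace them by one interval with the same total length and the same centre of mass. The new interval contains both old ones. At the end we have disjoint intervals $P$. Their union $\Omega$ satisfies $|\Omega|=(1-o(1))L$.

Each replacement adds a signed measure with zero mass and zero first moment, which is nonpositive on an interval and nonnegative outside it. Such a measure has a nonnegative integral against every convex function, as one sees by subtracting a chord. Hence $Y\ge0$, and $Y$ vanishes outside $\Omega$. On each $P$ we have $Y(t)=\frac12\int_P|t-s|(ds-d\mu(s))$. Since $Y''=1_\Omega-\mu$, it follows that
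$$\frac12\sum_P\iint_{P\times P}|t-s|\,\big(dt\,ds-d\mu\,d\mu\big)=\int Y\,(dt+d\mu)=\int(Y'^2+2Y)\,dt.\tag{6.3}$$

**Step 4: the partition.** Let $\mathcal B$ consist of the blocks $\{i:b_i\in P\}$ and of singletons. If $P$ contains $n_P$ retained points, then $|P|=n_PL/n$, and the pairs of these points contribute at least $L(n_P^3-n_P)/(12n)$ to $\sigma_{\mathcal B}(a)$. The contribution of all retained pairs to $\sigma_{\mathcal B}(b)$ is
$$\frac{n^2}{4L^2}\sum_P\iint_{P\times P}|t-s|\,d\mu\,d\mu+O(1).$$
There are at most $KTn$ other pairs, and each contributes at most $L/2$ to $\sigma_{\mathcal B}(b)$. Since $KTnL=o(n^2/L)$, relation (6.3) gives
$$\sigma_{\mathcal B}(a)-\sigma_{\mathcal B}(b)\ge\frac{n^2}{2L^2}\int(Y'^2+2Y)\,dt-o(n^2/L).\tag{6.4}$$

Combine (6.1), (6.2), (6.4) and Proposition 6.1. The last term in that proposition is $o(L/\alpha^2)$, while $\alpha\cot\pi\alpha$ is bounded away from zero. Therefore
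$$W(b)+\sigma_{\mathcal B}(a)-\sigma_{\mathcal B}(b)\ge\frac{\pi^2n^2}{6L}+(1-o(1))\frac{\pi n^2}{2\alpha L}\cot\pi\alpha .$$
Proposition 5.1 and $\alpha L=\ln T$ complete the proof of Theorem 2.1. □

## 7 Conclusions and future work

We have determined, up to a factor $1+o(1)$ and in the range of Theorem 2.1(a), the storage needed by a general purpose preconditioner for CG. In this worst case sense, no format is better than a sparse plus low rank approximate inverse. For indefinite systems the same conclusion holds when $\ln T=o(\ln\kappa)$. Whether Theorem 2.1(b) is sharp for fixed $\alpha$ remains open, since Lemma 5.1 uses positive definiteness.

Our construction is an existence proof. It uses a full eigendecomposition, and the iteration is analyzed in exact arithmetic. It would be of interest to obtain similar clusters from the vectors generated by truncated inner iterations, in the spirit of [9], and to maintain them while the Hessian matrix changes.

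## Appendix

*Proof of Proposition 6.1* **Step 1: the Green function on circles.** Write $z=e^{t+\mathrm iy}$ with $0\le y\le\pi$, and regard $\omega$ as a measure on $\ln E$. By (1.1), the cosine expansion of $G$ is $G_0(t)-\sqrt2\sum_{j\ge1}G_j(t)\cos jy$, where
$$G_0(t)=G(0)+\int(t-s)^+d\omega(s),\qquad G_j(t)=\frac1{\sqrt2\,j}\int e^{-j|t-s|}d\omega(s).$$
Thus $0\le G_0'\le1$, all the $G_j$ are positive, and
$$G_0=\sqrt2\sum_{j\ge1}G_j\quad\text{on }\ln E.\tag{A.1}$$
Put $h(t)^2=\frac1\pi\int_0^\pi G^2dy=\sum_{j\ge0}G_j^2$. We claim that
$$h^2\le\frac{\pi^2}8G_0^2\le\frac54G_0^2.\tag{A.2}$$

By (1.1), $G$ is nondecreasing in $y$. Poisson's formula in the variable $\sqrt z$ gives
$$G(z)=\frac2\pi\sqrt{|z|}\,\sin\frac y2\int_0^\infty\frac{|z|+s^2}{|z-s^2|^2}\,G(s^2)\,ds,$$
so $G/\sin(y/2)$ is nonincreasing in $y$. The function $\widetilde G=\frac\pi2G_0\sin(y/2)$ has the same mean as $G$. Hence $\widetilde G-G$ has mean zero and changes sign at most once, from negative to positive. Since $\widetilde G+G$ is nondecreasing, $\int_0^\pi(\widetilde G^2-G^2)\,dy\ge0$, which is (A.2).

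**Step 2: normalizing the Green function.** Define $f>0$ by
$$f(t)^2=\min_{s\ge t}\Big\{\frac4{G_0(s)^2}+2\alpha\int_t^sh^{-2}\Big\}.$$
By (A.2) and $G_0'\le1$, the expression in braces is nondecreasing in $s$ wherever $G_0(s)\ge5/\alpha$. So the minimum exists, $f$ is locally Lipschitz, and $f\le2/G_0$, with equality where $G_0\ge5/\alpha$.

The function $f^2+2\alpha\int_0^th^{-2}$ is nondecreasing, and it is locally constant where $f<2/G_0$. Almost everywhere on the remaining set, $f'=(2/G_0)'\le0$. Therefore, almost everywhere,
$$0\le-ff'\le\alpha h^{-2},\qquad\text{with equality on the right if }fG_0<2 .$$

Put $v_j=fG_j$ for $j\ge0$, and $R=fh=(\sum_{j\ge0}v_j^2)^{1/2}$. Let $\psi(R)=R^{-2}$ for $R<2$, and $\psi(R)=0$ otherwise. The last display shows that both $h^2f'^2$ and $\alpha^2\psi(R)$ are at most $-\alpha f'/f$. The integral of $-f'/f$ over $\{G_0<5/\alpha\}$ is at most $\tau-\frac12$. On $\{G_0\ge5/\alpha\}$ we have $\psi(R)=0$ and $h^2f'^2\le5G_0'/G_0^2$, whose integral is at most $\alpha$. Thus
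$$\int\big(h^2f'^2+\alpha^2\psi(R)\big)\,dt\le2\alpha\tau .$$

Next, $|\nabla(fG)|^2=f'^2G^2+\nabla G\cdot\nabla(f^2G)$. The last term integrates to zero over the strip, by Green's formula. Indeed, $\nabla G$ has at worst inverse square root singularities, $GG_y=0$ on both sides, and $f^2GG_t\to0$ as $t\to\pm\infty$. Parseval's identity now yields
$$\int\Big[v_0'^2+\sum_{j\ge1}(v_j'^2+j^2v_j^2)+\alpha^2\psi(R)\Big]dt\le2\alpha\tau.\tag{A.3}$$

**Step 3: a pointwise inequality.** Define a unit vector $v^*=(v_0^*,v_1^*,\dots)$ and a number $\lambda$ by
$$v_0^*=c>0,\qquad v_j^*=\frac{\sqrt2\,\lambda}{j^2-\alpha^2}\quad(j\ge1),\qquad\lambda=\alpha^2c .$$
Since $\alpha<\frac12$, we have $c^{-2}\le1+2\sum_{j\ge1}(4j^2-1)^{-2}=\pi^2/8\le\frac54$. Let a bar denote the deletion of the coordinate $0$. We claim that, for every $t$,
$$2\langle v,v^*\rangle+\psi(R)+\tfrac85|\bar v-\bar v^*|^2\ge3.\tag{A.4}$$

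Put $e=v/R$. By (A.2), both $e$ and $v^*$ are nonnegative unit vectors with coordinate $0$ at least $2/\sqrt5$. If $R\ge2$, then $2\langle v,v^*\rangle\ge\frac{16}5$, and (A.4) holds.

Let $R<2$. Since $|\bar e|,|\bar v^*|\le1/\sqrt5$, we have
$$|e_0-c|=\frac{\big||\bar e|^2-|\bar v^*|^2\big|}{e_0+c}\le\tfrac12|\bar e-\bar v^*| .$$
Also, $\bar v-\bar v^*=\frac{R+1}2(\bar e-\bar v^*)+\frac{R-1}2(\bar e+\bar v^*)$ and $\frac{R+1}2\ge\sqrt R$. Hence
$$R|e-v^*|^2\le\frac54\Big(|\bar v-\bar v^*|+\frac{|R-1|}{\sqrt5}\Big)^2\le\frac85|\bar v-\bar v^*|^2+\frac54(R-1)^2,$$
by the Cauchy–Schwarz inequality and $\frac54(\frac58+\frac4{25})<1$. Now (A.4) follows from $2\langle v,v^*\rangle=2R-R|e-v^*|^2$ and
$$2R+R^{-2}-3=(R-1)^2\,\frac{2R+1}{R^2}\ge\frac54(R-1)^2 .$$

**Step 4: smoothed densities.** Let $K_j(x)=\frac j2e^{-j|x|}$ and $\rho_j=K_j*\mu$, so that $\rho_j-j^{-2}\rho_j''=\mu$. We claim that
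$$\int_\Omega\rho_j(\rho_j-1)\,dt\le j^2\int Y\,dt.\tag{A.5}$$
Write $\rho_j=\hat\rho+\Delta$, where
$$\hat\rho=K_j*1_\Omega\in[0,1],\qquad\Delta=-K_j*Y''=j^2(Y-K_j*Y).$$
We have $\int_\Omega\hat\rho=\int(\hat\rho^2+j^{-2}\hat\rho'^2)\ge\int\hat\rho^2$. Since $Y\ge0$ vanishes outside $\Omega$, we also have $\int_\Omega\Delta=j^2\int Y(1-\hat\rho)\ge0$. Thus the left hand side of (A.5) is at most $2\int\hat\rho\Delta+\int\Delta^2$.

The kernel $K_j-K_j*K_j=\frac j4(1-j|x|)e^{-j|x|}$ has a positive part of integral at most $\frac14$. Therefore
$$2\int\hat\rho\Delta=2j^2\int Y\,(\hat\rho-K_j*\hat\rho)\le\frac{j^2}2\int Y .$$
The Fourier multiplier taking $Y'$ to $\Delta$ has modulus $j^2|\xi|/(j^2+\xi^2)\le j/2$. Moreover $Y'^2\le2Y$, because $Y''\le1$ gives $0\le Y(t+x)\le Y(t)+xY'(t)+x^2/2$ for all $x$. Hence $\int\Delta^2\le\frac{j^2}2\int Y$, and (A.5) follows.

**Step 5: completing the squares.** For $j\ge1$ put $V_j^*=\sqrt2\lambda/j^2$ and $V_j=V_j^*\rho_j$. Then $-V_j''+j^2V_j=\sqrt2\lambda\mu$, so
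$$\int(v_j'^2+j^2v_j^2)\ge2\sqrt2\lambda\int v_j\,d\mu-\sqrt2\lambda\int V_j\,d\mu+j^2\int(v_j-V_j)^2 .$$
Sum over $j$. The middle terms add up to $-\lambda^2I(\mu)$. By (A.1), the first terms add up to
$$2\lambda\int v_0\,d\mu=2\lambda\int_\Omega v_0+2\lambda\int v_0'Y'\ge2\lambda\int_\Omega v_0-\int v_0'^2-\lambda^2\int Y'^2 .$$
Inserting these relations in (A.3), and then using (A.4), we obtain
$$\begin{aligned}
2\alpha\tau+\lambda^2\Big(I(\mu)+\int Y'^2\Big)&\ge\int_\Omega\Big[2\alpha^2cv_0+\alpha^2\psi(R)+\sum_{j\ge1}j^2(v_j-V_j)^2\Big]\\
&\ge\int_\Omega\Big[3\alpha^2+\sum_{j\ge1}B_j\Big],
\end{aligned}\tag{A.6}$$
where
$$B_j=j^2(v_j-V_j)^2-2\alpha^2v_j^*v_j-\tfrac85\alpha^2(v_j-v_j^*)^2 .$$

Put $x=v_j-v_j^*$ and $d=V_j-V_j^*=V_j^*(\rho_j-1)$. Since $j^2(v_j^*-V_j^*)=\alpha^2v_j^*$,
$$B_j=\Big(\frac{\alpha^4}{j^2}-2\alpha^2\Big)(v_j^*)^2-2\alpha^2v_j^*d+j^2(x-d)^2-\tfrac85\alpha^2x^2 .$$
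The minimum over $x$ of the last two terms is
$$-\frac{\frac85\alpha^2j^2}{j^2-\frac85\alpha^2}\,d^2\ \ge\ -\frac{2\alpha^2j^2}{j^2-\alpha^2}\,d^2,$$
where the inequality is equivalent to $4\alpha^2\le j^2$. As $j^2V_j^*/(j^2-\alpha^2)=v_j^*$, we get
$$B_j\ge\Big(\frac{\alpha^4}{j^2}-2\alpha^2\Big)(v_j^*)^2-2\alpha^2v_j^*V_j^*\,\rho_j(\rho_j-1).\tag{A.7}$$
The $\rho_j$ are uniformly bounded, so the right hand sides may be summed and integrated term by term.

We use the identity $\sum_{j\ge1}2\alpha^2/(j^2-\alpha^2)=1-\pi\alpha\cot\pi\alpha$. By (A.5),
$$\sum_{j\ge1}2\alpha^2v_j^*V_j^*\int_\Omega\rho_j(\rho_j-1)\le2\lambda^2(1-\pi\alpha\cot\pi\alpha)\int Y\le2\lambda^2\int Y.\tag{A.8}$$
Furthermore,
$$\frac{\alpha^4}{j^2}-2\alpha^2=\frac{(j^2-\alpha^2)^2}{j^2}-(j^2-\alpha^2)-\alpha^2 .$$
Since $\sum_{j\ge1}(v_j^*)^2=1-c^2$ and $\lambda^2/\alpha^2=\alpha^2c^2$, this gives
$$\sum_{j\ge1}\Big(\frac{\alpha^4}{j^2}-2\alpha^2\Big)(v_j^*)^2=\lambda^2\Big(\frac{\pi^2}3+\frac{\pi\cot\pi\alpha}\alpha\Big)-\alpha^2.\tag{A.9}$$
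Relations (A.6)–(A.9) yield
$$I(\mu)+\int(Y'^2+2Y)\ge|\Omega|\Big(\frac{\pi^2}3+\frac{\pi\cot\pi\alpha}\alpha\Big)-\frac{2\alpha}{\lambda^2}\big(\tau-\alpha|\Omega|\big).$$
Since $2\alpha/\lambda^2=2/(c^2\alpha^3)\le3/\alpha^3$, the proof is complete. □
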